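# Short Proofs on Numberings Optimal for Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A numbering of the r.e. sets is optimal for a learning criterion if it can serve as hypothesis space for every class learnable under that criterion. Jain and Stephan proved that, among finite, explanatory, vacillatory and behaviourally correct learning, optimality for one criterion never implies optimality for another, and that optimality is always weaker than effective optimality. This paper gives a simpler proof of this theorem, including all its refinements concerning effective optimality. The numberings come from five explicit $\Pi^0_2$ conditions and one operation on numberings; no Kolmogorov complexity, movable markers or stage-by-stage constructions of languages are needed. It is also shown that a single numbering can be optimal for all four criteria and effectively optimal for none.

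## 1 Introduction

In Gold's model of learning [5], a machine reads a list of the elements of a language and tries to name the language. The names are indices in a numbering, and a badly chosen numbering can make an easy class unlearnable. A numbering for which this never happens is called optimal. It is effectively optimal if, in addition, an algorithm converts any given learner into one which uses this numbering.

Jain and Stephan [6] studied these notions for finite, explanatory, vacillatory and behaviourally correct learning. Their central result is that the four kinds of optimality are pairwise incomparable and that each differs from its effective version. The table lists the numberings obtained below. Here E means effectively optimal, O means optimal but not effectively optimal, N means not optimal, and a blank makes no claim. Each row implies the existence statement named in its last column.

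| Finite | Explanatory | Vacillatory | Behav. correct | Proved in | Statement in [6] |
|:-:|:-:|:-:|:-:|---|---|
| O | O | O | O | Theorem 9 | Theorem 16 |
| O | N | N | N | Theorem 10 | Theorem 9 |
| | N | E | | Theorem 11 | Theorem 10 |
| N | N | N | E | Theorem 12 | Theorem 12 |
| N | E | E | N | Theorem 16(a) | Theorem 11 |
| N | O | O | N | Theorem 16(b) | Theorem 13, second numbering |
| N | O | N | N | Theorem 16(c) | Theorem 13, first numbering |

Most of the work in [6] goes into the rows containing an O. It uses an auxiliary numbering of cofinite sets, controlled by relativized Kolmogorov complexity, and three separate diagonal constructions of languages. The present proof differs in three respects.

First, two of the diagonal constructions can be dropped. Requiring an index to bound the least non-element of its set already destroys effective optimality while preserving optimality (Theorem 9).

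Second, to separate explanatory from vacillatory learning, the numbering tests learners rather than comparing sets with a list of hard languages. The hard languages then need not be computable in the limit, and a maximal-chain argument supplies them (Theorem 13). The auxiliary numbering is not needed anywhere.

Third, one operation removes optimality for finite and behaviourally correct learning and leaves the other two criteria unaffected (Proposition 15). It yields the last three rows together.

Several ideas are taken from [6]: indices $\langle d,e\rangle$ which give $W_e$ only for suitable $d$, labelling a set by its least non-element, and defeating the first $n$ learners on a set with label $n$. Theorem 12 is a variant of the theorem with the same number there, and Proposition 15 extends the use of a simple set in [6, Theorem 11]. The characterization of effective optimality (Theorem 5) is included with essentially its original short proof. Section 4 shortens the proof that optimality for explanatory learning implies optimality for consistent learning. No result of [6] is assumed.

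## 2 Preliminaries

Standard recursion theory can be found in [9]. A *numbering* $A$ is a uniformly r.e. sequence $A_0,A_1,\ldots$ of subsets of $\mathbb N$; it is *universal* if it lists all r.e. sets. Fix an acceptable numbering $W$, with enumerations $W_{e,s}\subseteq\{0,\ldots,s-1\}$. Let $K$ be the halting problem. A numbering $A$ is *acceptable* (*$K$-acceptable*) if some recursive ($K$-recursive) function $g$ satisfies $A_{g(e)}=W_e$ for all $e$. The $K$-recursive functions are the limits of recursive ones, and the $\Pi^0_2$ relations are those co-r.e. relative to $K$. The pairing function $\langle\cdot,\cdot\rangle$ is increasing in both arguments.

For $L\ne\mathbb N$, let $\operatorname{gap}(L)=\min(\mathbb N-L)$. The relation $\operatorname{gap}(W_e)=n$, regarded as false when $W_e=\mathbb N$, is $K$-recursive.

A *sequence over $L$* is a finite string $\sigma$ of elements of $L\cup\{\#\}$, and $\operatorname{content}(\sigma)$ is the set of numbers in it. A *text* for $L$ is an infinite such string with content $L$. Write $T[t]$ for the prefix of $T$ of length $t$, and fix uniformly recursive texts $T_e$ for $W_e$. A *learner* is a recursive map from sequences to numbers; a finite learner may also output "?".

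**Definition 1 (Case [3], Gold [5], Osherson and Weinstein [8]).** A learner $M$ learns a class $S$ using $A$ if the following holds on every text $T$ for every $L\in S$.

- *Finite learning:* $M$ outputs exactly one index, and it is an $A$-index of $L$.
- *Explanatory learning:* $M(T[t])$ converges to an $A$-index of $L$.
- *Vacillatory learning:* $M(T[t])$ converges to an upper bound on some $A$-index of $L$.
- *Behaviourally correct learning:* $M(T[t])$ is an $A$-index of $L$ for almost all $t$.

Vacillatory learning is stated in the form used in [6]. The default numbering is $W$. In any numbering, finite learnability implies explanatory learnability, which implies the other two kinds.

**Definition 2 (Jain and Stephan [6]).** A universal numbering $A$ is *optimal* for a criterion if every class learnable under it is learnable under it using $A$. It is *effectively optimal* if from any learner $M$ one can compute a learner which learns, using $A$, every class learnt by $M$.

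Allowing $M$ to use a numbering other than $W$ gives the same notion, as $W$ is acceptable.

A sequence $\sigma$ over $L$ is *stabilizing* for $M$ on $L$ if $M(\sigma\tau)=M(\sigma)$ for all $\tau$ over $L$. For $L=W_e$, this property is $K$-recursive.

**Proposition 3 (Blum and Blum [2]; see also [7]).** *If $M$ learns $L$ explanatorily (vacillatorily), then $M$ has a stabilizing sequence on $L$, and its value on each such sequence is an index (a bound on an index) of $L$. If $M$ learns $L$ behaviourally correctly, then there is a $\sigma$ over $L$ such that $M(\sigma\tau)$ is an index of $L$ for all $\tau$ over $L$.*

**Proof.** Without such a sequence, every sequence over $L$ has an extension over $L$ causing a mind change or, in the last case, a wrong conjecture. Alternating these extensions with the symbols of a text for $L$ gives a text on which $M$ fails. The claim about values holds because every sequence over $L$ begins a text for $L$. □

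## 3 Optimality and Effective Optimality

We first record how learners pass from one numbering to another.

**Proposition 4.** *Let $A,B$ be numberings.*

(a) *Suppose $\psi$ is partial $K$-recursive, and $\psi(e)$ is defined and is an $A$-index of $B_e$ whenever $B_e\in S$. Then explanatory learners for $S$ using $B$ can be effectively converted into ones using $A$.*

(b) *Suppose $\psi$ is total $K$-recursive and $\psi(e)$ bounds an $A$-index of $B_e$ for every $e$. Then vacillatory learners using $B$ can be effectively converted into ones using $A$.*

**Proof.** Take uniformly recursive $\psi_t$ converging to $\psi$ on its domain. Replace $M(\sigma)$ by $\psi_{|\sigma|}(M(\sigma))$ in (a), and by $\max\{\psi_{|\sigma|}(e):e\le M(\sigma)\}$ in (b). □

**Theorem 5 (Jain and Stephan [6]).** *A universal numbering $A$ is effectively optimal*

(a) *for finite learning iff it is acceptable;*

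(b) *for explanatory learning iff it is $K$-acceptable;*

(c) *for vacillatory learning iff some $K$-recursive function maps each $e$ to a bound on an $A$-index of $W_e$.*

**Proof.** For sufficiency, translate the single conjecture in (a), and use Proposition 4 in (b) and (c). For necessity, convert the learner with constant output $e$ and run the result on $T_e$. Its single conjecture in (a), or its limit in (b) and (c), gives the required function of $e$. □

The next three propositions are the tools for the separations. A *key relation* is a $\Pi^0_2$ relation "$d$ is a key for $e$" under which every r.e. set has a $W$-index with a key.

**Proposition 6.** *For every key relation there is a universal numbering $A$ such that $A_{\langle d,e\rangle}=W_e$ if $d$ is a key for $e$, and $A_{\langle d,e\rangle}$ is finite otherwise.*

**Proof.** Choose a recursive $R$ such that $d$ is a key for $e$ iff $R(d,e,s)$ holds for infinitely many $s$. Put $A_{\langle d,e\rangle}=\bigcup\{W_{e,s}:R(d,e,s)\}$. □

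Thus the $A$-indices of an infinite set $L$ are exactly the pairs $\langle d,e\rangle$ where $W_e=L$ and $d$ is a key for $e$. In Theorems 9 to 13 we specify the keys, and $A$ denotes the resulting numbering.

**Proposition 7.** *Suppose that $S$ is finitely learnable, or that $\mathbb N\in S$ and $S$ is learnable under one of the other criteria. Then the gaps of the members of $S-\{\mathbb N\}$ are bounded.*

**Proof.** This is the tell-tale argument of Angluin [1]. Assume $S\neq\emptyset$. In the first case, take a sequence $\sigma$ on which the learner outputs an index. In the second, take the $\sigma$ given by Proposition 3 for $\mathbb N$. Any member of $S$ containing $\operatorname{content}(\sigma)$ has a text beginning with $\sigma$. So there is at most one such member or, for vacillatory learning, there are finitely many. Every other member omits an element of $\operatorname{content}(\sigma)$. □

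Let $f(n)\geq1$ be the running time of the oracle computation $\varphi^K_n(n)$ if it halts, and let $f(n)=0$ otherwise. The relations $y=f(n)$ and $y\ge f(n)$ are co-r.e. relative to $K$, hence $\Pi^0_2$. No $K$-recursive function bounds $f$, since otherwise $K'\le_T K$.

**Proposition 8.** *Suppose that from $n$ one can compute finitely many $W$-indices of members of $S$, and that one of these members has no $A$-index below $f(n)$. Then $S$ is not finitely, explanatorily or vacillatorily learnable using $A$.*

**Proof.** Run a vacillatory learner on the texts $T_e$ for these indices $e$. The maximum of its limits would be a $K$-recursive bound on $f(n)$. □

**Theorem 9.** *Some numbering is optimal for all four criteria and effectively optimal for none.*

**Proof.** Fix $u$ with $W_u=\mathbb N$. Let $d$ be a key for $e$ iff
$$\{0,\ldots,d\}\not\subseteq W_e\quad\text{or}\quad(d,e)=(0,u).$$
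Then $\langle0,u\rangle$ is the only $A$-index of $\mathbb N$, and every $A$-index of any other infinite set is at least the gap of that set.

Let $M$ learn $S$, and let $c$ be the bound from Proposition 7 where that proposition applies. For finite learning, $\mathbb N\in S$ forces the trivial case $S=\{\mathbb N\}$, as every sequence begins a text for $\mathbb N$. If $\mathbb N\notin S$, replace the conjecture $e$ by $\langle c,e\rangle$. For the other criteria, put
$$N(\sigma)=\begin{cases}\langle0,u\rangle,&\text{if }\mathbb N\in S\text{ and }\{0,\ldots,c\}\subseteq\operatorname{content}(\sigma);\\ \langle\operatorname{gap}(\operatorname{content}(\sigma)),M(\sigma)\rangle,&\text{otherwise.}\end{cases}$$
The first case handles $\mathbb N$. On a text for any other $L\in S$, only the second case occurs. The first component then converges to $\operatorname{gap}(L)$, which is a key for every $W$-index of $L$. So $A$ is optimal for all four criteria.

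Now let $V_e=\{2x:x\in W_e\}\cup\{1,3,5,\ldots\}$. These sets are infinite, and $\{e:V_e=\mathbb N\}$ is $\Pi^0_2$-complete. If $A$ were effectively optimal, we could compute from $e$ a learner for $\{V_e\}$ using $A$ and run it on a recursive text for $V_e$. Let $g(e,t)$ be its $t$-th output.

For explanatory or behaviourally correct learning, $V_e=\mathbb N$ iff $g(e,t)=\langle0,u\rangle$ for almost all $t$. For vacillatory learning, $V_e=\mathbb N$ iff $\{0,\ldots,\lim_t g(e,t)\}\subseteq V_e$. Both conditions are $\Sigma^0_2$, a contradiction. By Theorem 5, $A$ is therefore not acceptable, and so is not effectively optimal for finite learning either. □

**Theorem 10.** *Some numbering is optimal but not effectively optimal for finite learning, and is optimal for none of the other three criteria.*

**Proof.** Let $(d)_n$ be the exponent of the $n$-th prime in $d+1$, so $(d)_n\le d$. Let $d$ be a key for $e$ iff
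$$\forall n\,[\operatorname{gap}(W_e)=n\Rightarrow(d)_n=f(n)].$$
Given a finitely learnable class, take a bound $c$ from Proposition 7 and fix $d$ with $(d)_n=f(n)$ for all $n\le c$. Replacing the conjecture $e$ by $\langle d,e\rangle$ gives a finite learner using $A$.

The class $\{\mathbb N-\{n\}:n\in\mathbb N\}$ is explanatorily learnable, by guessing that $n$ is the least unseen number. Every $A$-index $\langle d,e\rangle$ of $\mathbb N-\{n\}$ has $(d)_n=f(n)$. So Proposition 8 excludes explanatory and vacillatory learning using $A$. A behaviourally correct learner would compute $f$ in the limit, which is also impossible. In particular, $A$ is not acceptable, and Theorem 5(a) applies. □

**Theorem 11.** *Some numbering is effectively optimal for vacillatory learning and not optimal for explanatory learning.*

**Proof.** Let $d$ be a key for $e$ iff
$$\forall n\,[\operatorname{gap}(W_e)=n\Rightarrow\varphi_n^K(n)\text{ does not halt with value }d].$$
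One of $0,1$ is a key for $e$, so $e\mapsto\langle1,e\rangle$ satisfies Theorem 5(c).

Suppose $\{\mathbb N-\{n\}:n\in\mathbb N\}$ has an explanatory learner using $A$. Run it on a text for $\mathbb N-\{n\}$ computed from $n$, and take the first component of its limit. This defines a total function $\varphi^K_m$ whose value at each $n$ differs from $\varphi^K_n(n)$. Taking $n=m$ gives a contradiction. □

Let $C_n=\{\langle n,x\rangle:x\in\mathbb N\}$. The class of all $C_n$ is finitely learnable, since one datum determines $n$.

**Theorem 12.** *Some numbering is effectively optimal for behaviourally correct learning and optimal for none of the other three criteria.*

**Proof.** Let $d$ be a key for $e$ iff
$$\forall n\,[\langle n,0\rangle\text{ is the least element of }W_e\Rightarrow d\ge f(n)].$$
For each r.e. set, every sufficiently large $d$ is a key for all its $W$-indices. Hence $\sigma\mapsto\langle|\sigma|,M(\sigma)\rangle$ converts any behaviourally correct learner $M$. For the other criteria, apply Proposition 8 to the sets $C_n$. □

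The next theorem is the only place where a diagonalization against a list of learners is needed.

**Theorem 13.** *Some numbering is optimal for explanatory learning and not optimal for vacillatory learning.*

**Proof.** Let $M_i(\sigma)$ be the value of the $i$-th partial recursive function on the longest prefix of $\sigma$ on which it halts within $|\sigma|$ steps, or $0$ if there is no such prefix. The $M_i$ are uniformly recursive, and every explanatorily learnable class is learnt by one of them.

Call $M_i$ *sound* on $L$ if $W_{M_i(\sigma)}=L$ for every stabilizing sequence $\sigma$ for $M_i$ on $L$. For $L=W_e$, this is a $\Pi^0_2$ condition. Say that $M_i$ *captures* $L$ if it is sound on $L$ and has a stabilizing sequence on $L$. By Proposition 3, $M_i$ captures every set which it learns explanatorily. Put
$$F_{i,e}=\{x:\exists\sigma\text{ over }W_{e,x}\ [\,|\sigma|\le x\ \wedge\ \forall\tau\text{ over }W_e\ (M_i(\sigma\tau)=M_i(\sigma))\,]\}.$$
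These sets are upward closed. They are uniformly co-r.e., since $\sigma$ ranges over a computable finite list. Also, $F_{i,e}$ is nonempty iff $M_i$ has a stabilizing sequence on $W_e$. In that case, a witness $\sigma$ for $x=\min F_{i,e}$ is a stabilizing sequence with content disjoint from $F_{i,e}$.

Let $d$ be a key for $e$ iff
$$\forall n\,\bigl[\operatorname{gap}(W_e)=n\Rightarrow\bigl(d\ge f(n)\ \vee\ \exists i<n\,[d\in F_{i,e}\text{ and }M_i\text{ is sound on }W_e]\bigr)\bigr].$$
This relation is $\Pi^0_2$, and every $e$ has a key.

Suppose $M_i$ learns $S$ explanatorily, and let $c=\max\{f(0),\ldots,f(i)\}$. Given $e$, search with oracle $K$ for the least $d\ge c$ in $F_{i,e}$. If $W_e\in S$, the search succeeds and $d$ is a key for $e$: the first alternative covers gaps $n\le i$, and the second covers gaps $n>i$. By Proposition 4(a), $S$ is explanatorily learnable using $A$.

The negative part rests on the following claim.

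**Claim 14.** *From $n$ one can compute finitely many $W$-indices of infinite sets with gap $n$, such that one of these sets is captured by no $M_i$ with $i<n$.*

For each of the finitely many repetition-free strings $\alpha$ over $\{0,\ldots,n-1\}$, define an r.e. set $L_\alpha=W_{e(\alpha)}$ and a co-r.e. set $Z_\alpha$ of numbers which may still be removed from it. For the empty string $\lambda$, let $L_\lambda=\mathbb N-\{n\}$ and $Z_\lambda=\{x:x>n\}$. Then let
$$Z_{\alpha i}=Z_\alpha\cap F_{i,e(\alpha)},\qquad L_{\alpha i}=L_\alpha-\{x\in Z_{\alpha i}:x\equiv i\ (\mathrm{mod}\ n+1)\}.$$
Each step removes a co-r.e. set from an r.e. set, so $e(\alpha)$ can be computed from $n$ and $\alpha$. Each $L_\alpha$ has gap $n$. It contains every $x>n$ whose residue does not occur in $\alpha$, and it is infinite because the residue $n$ never occurs.

Choose a longest such $\alpha$ with the property that $M_i$ captures $L_\beta$ for every prefix $\beta i$ of $\alpha$. If $i<n$ does not occur in $\alpha$, then $M_i$ does not capture $L_\alpha$, by maximality.

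Otherwise, let $\beta i$ be a prefix of $\alpha$. All the sets $F$ used along $\alpha$ are nonempty, hence cofinite. So $Z_{\beta i}$ is cofinite, and
$$L_\alpha\subseteq L_{\beta i}\subsetneq L_\beta,\qquad L_\beta-L_\alpha\subseteq Z_{\beta i}\subseteq F_{i,e(\beta)}.$$
Take a stabilizing sequence $\sigma$ for $M_i$ on $L_\beta$ with content disjoint from $F_{i,e(\beta)}$. It is a sequence over $L_\alpha$, so it is stabilizing on $L_\alpha$ too. But $W_{M_i(\sigma)}=L_\beta\ne L_\alpha$. Thus $M_i$ is not sound on $L_\alpha$, and the claim follows.

Let $S$ consist of all the sets listed in Claim 14, for all $n$. A vacillatory learner for $S$ outputs the largest index listed for $n=\operatorname{gap}(\operatorname{content}(\sigma))$. For the uncaptured set with gap $n$, the second alternative in the key relation fails, so all its $A$-indices are at least $f(n)$. By Proposition 8, $S$ is not vacillatorily learnable using $A$. □

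It remains to remove optimality for finite and behaviourally correct learning.

**Proposition 15.** *For every universal numbering $A$ there is a universal numbering $B$ which is optimal for neither finite nor behaviourally correct learning and has the following property: for each of explanatory and vacillatory learning, $B$ is optimal iff $A$ is, and effectively optimal iff $A$ is.*

**Proof.** Let $Q$ be a simple set, that is, a coinfinite r.e. set whose complement has no infinite r.e. subset [9]. Define
$$B_{\langle d,e\rangle}=\begin{cases}\mathbb N,&\text{if }d<e\text{ or }d\in Q;\\ A_e,&\text{otherwise.}\end{cases}$$
These sets are uniformly r.e. With oracle $K$ one can translate from $A$ to $B$ by finding a $d\ge e$ outside $Q$, and from $B$ to $A$ by deciding which case holds. Proposition 4 gives the assertions on explanatory and vacillatory learning.

Every r.e. set of $B$-indices of sets other than $\mathbb N$ is finite. Indeed, its first components form an r.e. set disjoint from $Q$, and they bound the second components. A finite learner for the sets $C_n$ would enumerate infinitely many such indices, so none exists using $B$.

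The standard class $\{K\cup\{x\}:x\in\mathbb N\}$, see [7], is behaviourally correctly learnable by conjecturing $K\cup\operatorname{content}(\sigma)$. Suppose $N$ learns it using $B$, and take $\sigma$ from Proposition 3 for $K$. The values $N(\sigma\tau)$ with $\tau$ over $K$ form an r.e. set of indices of $K$, so they have a bound $b$. Hence the r.e. set
$$X=\{x:N(\sigma\tau)>b\text{ for some }\tau\text{ over }K\cup\{x\}\}$$
is disjoint from $K$. It contains every $x\notin K$ except possibly the finitely many for which $K\cup\{x\}$ is among $B_0,\ldots,B_b$. So the complement of $K$ is r.e., a contradiction. □

**Theorem 16.** *Among the numberings optimal for neither finite nor behaviourally correct learning, there is*

(a) *one which is effectively optimal for explanatory and vacillatory learning;*

(b) *one which is optimal for both of these criteria and effectively optimal for neither;*

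(c) *one which is optimal but not effectively optimal for explanatory learning, and not optimal for vacillatory learning.*

**Proof.** Apply Proposition 15 to $W$ and to the numberings of Theorems 9 and 13, respectively. In (c), effective optimality for explanatory learning would imply optimality for vacillatory learning, by Theorem 5. □

**Corollary 17 (Jain and Stephan [6]).** *For any two distinct criteria $I,J$ among the four, some numbering is optimal for $I$ and not for $J$. For each criterion, some optimal numbering is not effectively optimal.*

**Proof.** For $I$ equal to finite, explanatory or behaviourally correct learning, use Theorems 10, 16(c) and 12, respectively. For vacillatory learning, use Theorems 11 and 16(a). Theorem 9 gives the second assertion. □

## 4 Consistent Learning

A learner $M$ using $A$ is *consistent* if $\operatorname{content}(\sigma)\subseteq A_{M(\sigma)}$ for every $\sigma$. Consistent learning is explanatory learning by such a learner. The proof in [6] of the following theorem first shows that consistent learners can be made prudent, that is, can be made to learn every set which they conjecture. The proof below keeps the final simulation from [6] and omits the prudence theorem, using the locking-sequence search of [2, 4] directly.

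**Theorem 18 (Jain and Stephan [6]).** *Every numbering optimal for explanatory learning is optimal for consistent learning.*

**Proof.** Let $A$ be such a numbering, and let $M$ learn $S$ consistently using $W$. Fix a recursive list of all sequences. For finite $D$, let $H(D,t)$ be the first $\rho$ over $D$, among the first $t$ sequences, such that $M(\rho\tau)=M(\rho)$ for all $\tau$ over $D$ with $|\tau|\le t$. Put $H(D,t)=\bot$ if there is none.

Suppose finite sets $D_t$ increase to $L$. A fixed $\rho$ eventually always passes this test if it is stabilizing on $L$, and eventually always fails otherwise. So $H(D_t,t)$ converges to a sequence $\rho$ iff $\rho$ is the first stabilizing sequence for $M$ on $L$.

Let $S'$ be the class of those $L$ for which this first sequence $\rho$ exists and $W_{M(\rho)}=L$. Then $S\subseteq S'$. Setting $M(\bot)=0$, the learner $\sigma\mapsto M(H(\operatorname{content}(\sigma),|\sigma|))$ learns $S'$ explanatorily. So $S'$ has an explanatory learner $P$ using $A$.

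Fix $u$ with $A_u=\mathbb N$. On input $\sigma$, the new learner computes $\rho=H(\operatorname{content}(\sigma),|\sigma|)$ and outputs $u$ if $\rho=\bot$. Otherwise it puts $e=M(\rho)$ and finds the least $t>|\sigma|$ with
$$H(W_{e,t},t)\ne\rho\quad\text{or}\quad\operatorname{content}(\sigma)\subseteq A_{P(T_e[t]),t},$$
where the last subscript denotes enumeration for $t$ steps. It outputs $u$ if the first condition holds, and $P(T_e[t])$ otherwise. Every output is consistent.

To see that the search halts, note that $M(\rho x)=e$ for all $x\in\operatorname{content}(\sigma)$. By consistency of $M$, this gives $\operatorname{content}(\sigma)\subseteq W_e$. If the first condition never holds, then $W_e\in S'$. Then $P$ converges on $T_e$ to an $A$-index of $W_e$, and the second condition eventually holds.

On a text for $L\in S$, the values $\rho$ and $e$ converge, with $W_e=L$. For all sufficiently long prefixes $\sigma$ and all $t>|\sigma|$, the first condition fails and $P(T_e[t])$ has its final value. So the new learner converges to an $A$-index of $L$. □

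## 5 Conclusion

All separations among the four kinds of optimality, and between each kind and its effective version, follow from five key relations and Proposition 15. Only the separation of explanatory from vacillatory learning uses a list of learners. There it is enough to compute finitely many sets and to know that one of them is hard, without determining which.
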